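\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\title{A primal proof of universal minimality\\ for total variation denoising on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of the Rudin-Osher-Fatemi (ROF) model on a graph minimizes all sums $\sum_v\varphi(u(v))$, $\varphi$ convex, over a certain neighbourhood of the datum. Kirisits, Setterqvist and Scherzer derived this from convex duality and the theory of invariant $\varphi$-minimal sets. In this article we prove it in a few lines from the definitions, by comparing the ROF energy of the solution $u$ with that of $u-\varepsilon\varphi'(u)$. The proof involves no dual problem, no flows on the edges, no level sets and no approximation of $\varphi$. The invariant $\varphi$-minimality of all subdifferentials of the total variation, originally an ingredient, becomes a consequence.
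\end{abstract}

\section{Introduction}\label{sec:intro}

A taut string solves many variational problems at once. Given a signal $f\in\mathbb{R}^n$ and $\alpha\ge0$, consider all $u\in\mathbb{R}^n$ which have the same sum as $f$ and whose partial sums stay within distance $\alpha$ of those of $f$. One of these vectors minimizes $\sum_i\varphi(u_i)$ for every convex function $\varphi$, and this vector is also the result of total variation (TV) regularization of $f$, see \cite{MG} and \cite[Chap.\ 4]{SGGHL}.

Kirisits, Setterqvist and Scherzer \cite{KSS} extended this fact to data on the vertices of a finite graph $G=(V,E)$. In that setting the total variation is
\begin{equation}\label{eq:tv}
 J(u)=\sum_{(v,w)\in E}|u(v)-u(w)|,
\end{equation}
and the Rudin-Osher-Fatemi (ROF) model \cite{ROF} reads
\begin{equation}\label{eq:rof}
 \min_{u\in\mathbb{R}^V}\ \frac12\|f-u\|_2^2+\alpha J(u).
\end{equation}
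Their main result \cite[Thm.\ 3.2]{KSS} says that the solution $u_\alpha$ of \eqref{eq:rof} is \emph{universally minimal}: it minimizes $\sum_{v\in V}\varphi(u(v))$ over $f-\alpha\partial J(0)$ for every convex $\varphi:\mathbb{R}\to\mathbb{R}$. They combine Fenchel duality with the invariant $\varphi$-minimality of the subdifferentials of $J$ \cite[Thm.\ 2.3]{KSS}. The latter rests on the geometric characterizations of invariant $\varphi$-minimal sets in \cite{KS16} and on the verification of one of them, the special cone property, in \cite{KS17}. The weighted version in \cite{KiSe} has the same foundation.

Closely related statements are known in other fields. They include Veinott's theorem on least majorized network flows \cite{Vei}, the theory of the minimum norm base of a submodular function \cite{Fuj,Bach}, and Hajek's theorem on load balancing \cite{Haj}. The shortest earlier arguments known to us are the proof of the load balancing theorem by Anantharam and Salez \cite[Sec.\ 7]{AS} and Overgaard's proof for the taut string \cite[App.\ A]{Ove}. Adapted to problem \eqref{eq:rof}, each of them takes three steps.
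\begin{enumerate}
 \item Represent the elements of $\alpha\partial J(0)$ by bounded flows on the edges, and obtain $u_\alpha$ from a flow that solves the dual problem.
 \item Show that this flow is saturated, with the correct sign, wherever $u_\alpha$ jumps.
 \item Sum by parts against a monotone function of $u_\alpha$. In \cite{AS} this is the indicator of a level set, and a characterization of the convex order then leads to general $\varphi$. In \cite{Ove} it is $\varphi'(u_\alpha)$, with $\varphi$ strictly convex and of class $C^1$.
\end{enumerate}

In this article we do without flows, which removes the first two steps and the summation by parts. What replaces them is the observation that subtracting a small multiple of $\varphi'(u_\alpha)$ from $u_\alpha$ neither creates nor reverses a jump. The change in ROF energy can therefore be computed exactly, and the fact that it is nonnegative yields the theorem. The whole proof consists of Lemma \ref{lem:shrink} and the two paragraphs following Theorem \ref{thm:main}. Applying the result to a subgraph gives \cite[Thm.\ 2.3]{KSS} as well, see Theorem \ref{thm:subdif}.

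The individual devices have precedents. Pairing with $\varphi'(u_\alpha)$ occurs in \cite{Ove}. Lemma \ref{lem:shrink} is an instance of the additivity of Lov\'asz extensions on similarly ordered vectors \cite{Lov}. Lowering $u_\alpha$ on a level set is a familiar variation, used recently in \cite[Lem.\ A.2]{Zha}. Perturbations by monotone functions underlie the criterion of B\'enilan and Crandall \cite{BC} for complete accretivity, a property that $\partial J$ is known to have \cite{MST}. Our contribution is the direct proof assembled from these ideas. It uses none of the cited results.

The article has the following structure. Section \ref{sec:tv} contains the definitions and the lemma, and Section \ref{sec:rof} the two theorems. In Section \ref{sec:negative}, which is independent of them, we add short proofs of the two principal negative results of \cite{KSS}.

\section{Total variation on graphs}\label{sec:tv}

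Let $V$ be a finite set and $E\subset V\times V$. We do not require the graph $G=(V,E)$ to be connected. The space $\mathbb{R}^V$ carries the scalar product $\langle u,h\rangle=\sum_{v\in V}u(v)h(v)$ with norm $\|\cdot\|_2$, and $J$ is given by \eqref{eq:tv}.

\begin{definition}
The \emph{subdifferential} $\partial J(u)$ consists of those $x\in\mathbb{R}^V$ for which $J(u+h)\ge J(u)+\langle x,h\rangle$ for all $h\in\mathbb{R}^V$.
\end{definition}

For $f,z\in\mathbb{R}^V$ and $\alpha>0$ this definition says that
\begin{equation}\label{eq:tube}
 z\in f-\alpha\partial J(0)
 \quad\Longleftrightarrow\quad
 \langle f-z,h\rangle\le\alpha J(h)\ \text{ for all }h\in\mathbb{R}^V.
\end{equation}
The equivalence also holds for $\alpha=0$, when both sides mean $z=f$.

\begin{lemma}\label{lem:shrink}
Let $u\in\mathbb{R}^V$ and $p=g\circ u$, where $g:\mathbb{R}\to\mathbb{R}$ is nondecreasing. Then
\[
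 J(u-\varepsilon p)=J(u)-\varepsilon J(p)\quad\text{for all sufficiently small }\varepsilon>0.
\]
\end{lemma}

\begin{proof}
Name the endpoints $v,w$ of an edge so that $s=u(v)-u(w)\ge0$. Then $r=p(v)-p(w)\ge0$, and $r=0$ if $s=0$. Hence $|s-\varepsilon r|=|s|-\varepsilon|r|$ for small $\varepsilon>0$. Sum over the finitely many edges.
\end{proof}

\section{The ROF model on the graph}\label{sec:rof}

Fix $f\in\mathbb{R}^V$ and $\alpha\ge0$. The energy in \eqref{eq:rof} is continuous, coercive and strictly convex, so it has exactly one minimizer $u_\alpha$.

\subsection{Universal minimality of the ROF minimizer}

\begin{theorem}[{\cite[Thm.\ 3.2]{KSS}}]\label{thm:main}
The minimizer $u_\alpha$ lies in $f-\alpha\partial J(0)$, and
\[
 \sum_{v\in V}\varphi(u_\alpha(v))\le\sum_{v\in V}\varphi(z(v))
\]
for all $z\in f-\alpha\partial J(0)$ and all convex $\varphi:\mathbb{R}\to\mathbb{R}$.
\end{theorem}

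\begin{proof}
Write $u=u_\alpha$. For $h\in\mathbb{R}^V$ and $\varepsilon>0$ the energy of $u+\varepsilon h$ is at least that of $u$. After expanding the square, this reads
\begin{equation}\label{eq:compare}
 \langle f-u,h\rangle\le\alpha\,\frac{J(u+\varepsilon h)-J(u)}{\varepsilon}+\frac{\varepsilon}{2}\|h\|_2^2 .
\end{equation}
By the triangle inequality the quotient is at most $J(h)$. Letting $\varepsilon\to0$ and using \eqref{eq:tube}, we obtain $u\in f-\alpha\partial J(0)$.

Now take $h=-p$ with $p=\varphi'\circ u$, where $\varphi'$ is the right derivative of $\varphi$. Since $\varphi'$ is nondecreasing, Lemma \ref{lem:shrink} shows that the quotient equals $-J(p)$ for small $\varepsilon$. Thus \eqref{eq:compare}, in the limit $\varepsilon\to0$, and \eqref{eq:tube} give
\[
 \langle f-u,p\rangle\ge\alpha J(p)\ge\langle f-z,p\rangle .
\]
As $\varphi(t)\ge\varphi(s)+\varphi'(s)(t-s)$ for all $s,t\in\mathbb{R}$, it follows that
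\[
 \sum_{v\in V}\varphi(z(v))-\sum_{v\in V}\varphi(u(v))\ge\langle z-u,p\rangle\ge0. \qedhere
\]
\end{proof}

\begin{remark}
The choice $\varphi(s)=s^2$ shows that $u_\alpha$ is the element of least norm in $f-\alpha\partial J(0)$. So the dual formulation \cite[Prop.\ 3.1]{KSS} comes out as a special case.
\end{remark}

\begin{remark}\label{rem:extensions}
The proof also covers the weighted and continuous versions of the theorem.
\begin{enumerate}
 \item Insert positive edge weights in $J$ and positive vertex weights in all sums over $V$, including the scalar product that defines $\partial J$. No step changes, and the result is \cite[Thm.\ 2.4]{KiSe}.
 \item Let $\Omega\subset\mathbb{R}^d$ be bounded and open, let $\alpha>0$, and let $J$ be the total variation on $L^2(\Omega)$ with respect to any norm on $\mathbb{R}^d$. If $J(u)<\infty$, the coarea formula $J(u)=\int_{\mathbb{R}}J(\mathbf{1}_{\{u>t\}})\,dt$, see \cite{AB}, and a change of variables give
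 \[
  J(g\circ u)=\int_{\mathbb{R}}g'(t)\,J(\mathbf{1}_{\{u>t\}})\,dt
 \]
 for nondecreasing Lipschitz functions $g$. Applied to $g$ and to $t\mapsto t-\varepsilon g(t)$, this yields Lemma \ref{lem:shrink} for such $g$. With integrals in place of sums, the proof above then applies whenever $\varphi'$ is Lipschitz. Any convex $\varphi$ is the increasing limit of its Moreau envelopes, which have this property, so monotone convergence settles the general case. This recovers the universal minimality shown in \cite[Thm.\ 4.46]{SGGHL} and \cite[Thm.\ 4.6]{KiSe}.
\end{enumerate}
\end{remark}

\subsection{Invariant $\varphi$-minimality of the subdifferential}

The following notion is due to Kruglyak and Setterqvist \cite{KS16}.

\begin{definition}
A set $A\subset\mathbb{R}^V$ is \emph{invariant $\varphi$-minimal} if each translate $A-a$, $a\in\mathbb{R}^V$, contains an element that minimizes $\sum_{v\in V}\varphi(z(v))$ over $z\in A-a$ for all convex $\varphi:\mathbb{R}\to\mathbb{R}$ simultaneously.
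\end{definition}

\begin{theorem}[{\cite[Thm.\ 2.3]{KSS}}]\label{thm:subdif}
For every $u\in\mathbb{R}^V$ the set $\partial J(u)$ is invariant $\varphi$-minimal.
\end{theorem}

\begin{proof}
Let $E_0=\{(v,w)\in E:u(v)=u(w)\}$ and let $J_0$ be the total variation of the graph $(V,E_0)$. The terms of $J$ belonging to the other edges are linear near $u$. Hence there is a $b\in\mathbb{R}^V$ such that
\[
 J(u+h)=J(u)+\langle b,h\rangle+J_0(h)\quad\text{for all small }h.
\]
Convex functions that agree near a point have the same subgradients there, so $\partial J(u)=b+\partial J_0(0)$. Because $J_0$ is even, we can write
\[
 \partial J(u)-a=(b-a)-\partial J_0(0).
\]
Now apply Theorem \ref{thm:main} on $(V,E_0)$ with $f=b-a$ and $\alpha=1$.
\end{proof}

\section{Negative results}\label{sec:negative}

\subsection{Isotropic total variation}

For $u\in\mathbb{R}^{M\times N}$ with $M,N>1$ let
\[
 J_{\mathrm{iso}}(u)=\sum_{i,j}\sqrt{(u_{i+1,j}-u_{i,j})^2+(u_{i,j+1}-u_{i,j})^2},
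\]
where differences that leave the grid are set to zero. In \cite[Rem.\ 3.1]{KSS} the next statement is deduced from the characterization of invariant $\varphi$-minimal sets. It can also be checked at one corner of the grid.

\begin{proposition}
Theorem \ref{thm:main} is false for $J_{\mathrm{iso}}$ in place of $J$.
\end{proposition}

\begin{proof}
Let $u_{1,1}=4$, $u_{2,1}=1$ and $u_{i,j}=0$ otherwise. Pick $x\in\partial J_{\mathrm{iso}}(u)\subset\partial J_{\mathrm{iso}}(0)$. Then $u$ is the isotropic ROF minimizer for $f=u+x$ and $\alpha=1$. The entry $u_{1,1}$ occurs only in the first term of $J_{\mathrm{iso}}$, and differentiating that term gives $x_{1,1}=7/5$. Define $y$ by
\[
 \langle y,h\rangle=\big((h_{1,1}-h_{2,1})+(h_{1,1}-h_{1,2})\big)/\sqrt2 .
\]
Then $y\in\partial J_{\mathrm{iso}}(0)$ by the Cauchy-Schwarz inequality, and $y_{1,1}=\sqrt2>7/5$. By convexity $z=u+\theta(x-y)$ lies in $f-\partial J_{\mathrm{iso}}(0)$ for $0\le\theta\le1$. For small $\theta>0$ and $\varphi(s)=\max\{s-2,0\}$ we find $\sum\varphi(z_{i,j})=z_{1,1}-2<2=\sum\varphi(u_{i,j})$.
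\end{proof}

\subsection{Nonequivalence of TV flow and TV regularization}

The TV flow is the locally Lipschitz solution of $u'(t)\in-\partial J(u(t))$ for a.e.\ $t>0$ with $u(0)=f$. It is unique on every interval $[0,T]$, because $\partial J$ is monotone. In \cite[Thm.\ 5.3]{KSS} it is distinguished from the ROF minimizer by computing both on a $3\times3$ grid where two neighbouring values cross. The same mechanism works on five vertices, and $u_\alpha$ need not be computed.

\begin{proposition}
There is a connected graph and a datum $f$ such that the flow at time $t=2$ differs from the ROF minimizer for $\alpha=2$.
\end{proposition}

\begin{proof}
Take the star with four leaves, list its centre first, and let $f=(0,5,10,10,10)$. Put
\[
 u(t)=\begin{cases}
 (4t,\ 5-t,\ 10-t,\ 10-t,\ 10-t), & 0\le t\le1,\\
 (2+2t,\ 3+t,\ 10-t,\ 10-t,\ 10-t), & 1\le t\le2.
 \end{cases}
\]
For $t\ne1$ neighbouring values are distinct, so $J$ is differentiable at $u(t)$. Its gradient is $(-4,1,1,1,1)$ for $t<1$ and $(-2,-1,1,1,1)$ for $t>1$. In both cases this is $-u'(t)$, so $u$ is the flow on $[0,2]$. At $u(2)=(6,5,8,8,8)$ the ROF energy with $\alpha=2$ has gradient
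\[
 u(2)-f+2\nabla J(u(2))=(2,-2,0,0,0)\ne0 .
\]
Hence $u(2)$ does not minimize it.
\end{proof}

\section{Conclusion}

We have derived the universal minimality of the ROF minimizer on a graph, and from it the invariant $\varphi$-minimality of $\partial J(u)$, from the single comparison \eqref{eq:compare}. Two properties of $J$ enter this comparison. The triangle inequality places $u_\alpha$ in $f-\alpha\partial J(0)$, and the identity of Lemma \ref{lem:shrink} makes it minimal there. The isotropic discretization has the first property but lacks the second.

\end{document}
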